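\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title[Realized Covariations of Parabolic SPDEs]{A Short Proof of the Limit Theory for Realized Covariations of Parabolic SPDEs}
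\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60H15, 60F05, 62G05}
\keywords{Stochastic partial differential equations, realized covariation, infill asymptotics, Gaussian decoupling}

\begin{document}

\begin{abstract}
We give a short proof of the bias and variance bounds and the central limit theorem of Petersson and Schroers for the realized covariation of a linear parabolic SPDE with trace-class additive noise. Continuous observations, local averages and point values are treated together, under the original regularity assumptions. A decoupling inequality and two estimates for scalar exponential kernels compare the estimator directly with the realized covariation of the driving Wiener process. The only limit theorem needed is the one for i.i.d.\ sums. For pointwise sampling we also correct the condition linking the two resolutions, and show that the correction is necessary.
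\end{abstract}
\maketitle

\section{Introduction and preliminaries}

\subsection{Introduction}
Over a short time step, the solution of a parabolic stochastic partial differential equation (SPDE) with trace-class noise moves almost exactly as the noise does. One can therefore estimate the noise covariance from high-frequency data without knowing the differential operator. In this article we turn that observation into a direct proof of the asymptotic theory.

Let $\cD\subset\R^d$, $d\in\{1,2,3\}$, be a bounded Lipschitz domain. In $H=L^2(\cD)$ we study
\begin{equation}\label{eq:spde}
\dd X_t+AX_t\dd t=\dd W_t,\qquad t\ge0,
\end{equation}
with a positive self-adjoint operator $A$ and a $Q$-Wiener process $W$. The estimator of $Q$ is $RV_T^{\Delta,O}/T$, where
\[
RV_T^{\Delta,O}:=\sum_{i=1}^{n}\big(OX_{i\Delta}-OX_{(i-1)\Delta}\big)^{\otimes2},\qquad n:=\lfloor T/\Delta\rfloor .
\]
The operator $O$ describes the spatial data. It is the identity $I$, the projection $P_h$ onto piecewise constants, or the piecewise linear interpolant $I_h$ on a mesh of size $h$.

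Petersson and Schroers \cite{PS} proved consistency of this estimator, bounds on its bias and variance, and a central limit theorem in Hilbert--Schmidt norm. We reprove all three. Theorems~\ref{thm:cons} and~\ref{thm:rates} and Corollary~\ref{cor:rmse} below are their Theorems~2.1, 4.7 and~4.9, with the same regularity assumptions and exponents. Theorem~\ref{thm:clt} is their Theorem~4.13 with two corrections. The limit covariance carries a factor $1/T$, and in the pointwise case certain couplings of $h$ and $\Delta$ must be excluded. The proof in \cite{PS} does not cover these couplings, and Proposition~\ref{prop:sharp} shows that the conclusion is false for them.

The argument in \cite{PS}, the only earlier one known to us, goes through the semigroup-adjusted realized covariation of Benth, Schroers and Veraart \cite{BSV22,BSV24}. The two estimators are compared by expanding the mixed fourth moments of the increments. The interpolant is then removed by a tightness argument, which rests on interpolation of Schatten classes. Finally, a central limit theorem from \cite{BSV24} is applied.

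Our proof needs none of these steps. Let $\xi_i$ be the observed increments when $X_0=0$, and let $w_i$ be the increments of $W$. Then $\sum_i\xi_i^{\otimes2}-\sum_iw_i^{\otimes2}$ is the symmetric part of
\[
\sum_{i}(\xi_i+w_i)\otimes(\xi_i-w_i).
\]
At the cost of a factor $2$ in the variance, we may treat the left factors as independent of the right factors. A geometric series then bounds the variance by a multiple of $\Delta\sum_i\E\|\xi_i-w_i\|^2$, which is $o(\Delta)$. As the $w_i^{\otimes2}$ are i.i.d., only the bias remains, and it is read off from a two-sided scalar inequality. The same decoupling step gives the variance bounds for all three sampling schemes. The meshes need not be quasiuniform or nested, properties that enter Lemmas~3.5 and~B.9 of \cite{PS}, respectively.

The tools are classical. Decoupling of quadratic forms is treated in \cite{dlPG}. Controlling a Gaussian quadratic variation by norms of the covariance matrix of the increments is standard in the scalar case, see \cite{KG} and \cite{Vii}. For point values we use the elementary bound on entrywise products with a Gram matrix that goes back to Schur \cite{Schur}. We prove the versions that we need. From \cite{PS} we keep the eigenbasis computation of covariances, the geometric sum for the initial value, the bound \eqref{eq:hs}, and the idea of factoring the interpolation bias through $I_h-I$ in operator norm and $I_h+I$ in Hilbert--Schmidt norm. These are also proved here, and no result of \cite{PS,BSV22,BSV24} is assumed. Related problems are studied in \cite{BT} and \cite{Chong} (scalar volatility), \cite{DZ} (a fixed stationary Gaussian sequence in a Hilbert space) and \cite{KB} (local averages over long time spans).

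Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cons} states the consistency result, Section~\ref{sec:sampling} describes the observations, and Section~\ref{sec:asymp} states the rates and the central limit theorem. Point values of the solution are constructed in Appendix~\ref{app:point}, and the proofs are in Appendix~\ref{app:proofs}.

\subsection{Preliminaries and notation}\label{sec:prelim}
The norm and inner product of $H$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, those of $L^2(0,\infty)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$, and $|\cdot|$ is the Euclidean norm. For operators on $H$ we write $\|\cdot\|_{\cL}$ for the operator norm and $\|\cdot\|_{\cL_2}$ for the norm of the Hilbert--Schmidt class $\cL_2(H)$. We set $u\otimes v=\langle v,\cdot\rangle u$, $u^{\otimes2}=u\otimes u$ and $\sym B=(B+B^*)/2$. The map $\sym$ is a contraction of $\cL_2(H)$, and
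\begin{equation}\label{eq:sym}
u^{\otimes2}-v^{\otimes2}=\sym\big((u+v)\otimes(u-v)\big)=\sym\big((u-v)\otimes(u+v)\big).
\end{equation}
For an $\cL_2(H)$-valued random variable $G$, let $\Var G=\E\|G-\E G\|_{\cL_2}^2$ and $\Bias G=\E G-Q$.

The Sobolev--Slobodeckij space of order $r$ on $\cD$ is $H^r$, and $|\cdot|_{H^r(K)}$ is the top-order seminorm on a set $K$. We always take $h\le1$ and $\Delta\le\min(1,T)$. Unless stated otherwise, the constants in $\lesssim$ do not depend on $\Delta$, $h$, $T$ or the index of an increment.

We use the classical central limit theorem in the following form \cite[Theorem~2.7]{Bosq}. If $G_1,G_2,\dots$ are i.i.d., centered and square integrable in a separable Hilbert space, then $n^{-1/2}\sum_{i\le n}G_i$ converges in distribution to the centered Gaussian law with the covariance of $G_1$.

\section{Consistency under perfect spatial observations}\label{sec:cons}
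Throughout, $W$ is a $Q$-Wiener process with respect to a filtration $(\cF_t)_{t\ge0}$ and $X_0$ is $\cF_0$-measurable. In particular, $X_0$ and $W$ are independent. The following is a standing assumption.

\begin{assumption}\label{ass:basic}
The operator $A$ is densely defined, self-adjoint and positive definite with compact inverse, $\tr Q<\infty$, and $X_0\in L^4(\Omega,H)$.
\end{assumption}

Let $(e_k)$ be an orthonormal eigenbasis of $A$, with eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$ tending to infinity, and let $S(t)=e^{-tA}$. The mild solution of \eqref{eq:spde} is
\[
X_t=S(t)X_0+Y_t,\qquad Y_t:=\int_0^tS(t-s)\dd W_s .
\]

\begin{theorem}\label{thm:cons}
Under Assumption~\ref{ass:basic}, for fixed $T>0$, we have $RV_T^{\Delta,I}/T\to Q$ in $L^2(\Omega,\cL_2(H))$ as $\Delta\to0$.
\end{theorem}

\section{Sampling setting}\label{sec:sampling}
Let $\cT_h$ be a finite subdivision of $\bar\cD$ into closed cells with disjoint interiors and maximal diameter $h$. The family $(\cT_h)$ is assumed non-degenerate: for a fixed $c_0>0$, every cell $K$ is star-shaped with respect to a ball of radius $c_0\diam K$. There are three schemes.
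\begin{enumerate}[label=(\Alph*)]
\item (Continuous sampling) $O=I$.
\item (Local averages) $O=P_h$, which replaces a function by its mean on each cell.
\item (Pointwise sampling) The domain is polygonal, the cells are simplices, and $O=I_h$. On each cell, $I_hu$ is the affine function that agrees with $u$ at the vertices.
\end{enumerate}

We need three standard facts from approximation theory. The first is Poincar\'e's inequality on the cells \cite[Lemma~4.3.14]{BS}, which gives
\begin{equation}\label{eq:poincare}
\|u-P_hu\|\lesssim h\|u\|_{H^1}.
\end{equation}
The other two are the scaled Bramble--Hilbert and Sobolev inequalities, see \cite[Chapter~4]{BS} and, for fractional orders, \cite{DS}. Let $r\in(d/2,2]$, let $K$ be a simplex of diameter $\ell$ containing a ball of radius $c_0\ell$, and let $I_K$ be affine interpolation at its vertices. With constants depending only on $d$, $r$ and $c_0$,
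\begin{equation}\label{eq:local}
\begin{split}
\|u-I_Ku\|_{L^2(K)}&\lesssim\ell^r|u|_{H^r(K)},\\
|K|^{1/2}\sup\nolimits_K|u|&\lesssim\|u\|_{L^2(K)}+\ell^r|u|_{H^r(K)} .
\end{split}
\end{equation}
We use \eqref{eq:local} in the following global form.

\begin{lemma}\label{lem:interp}
For $r\in(d/2,2]$, uniformly in $u\in H^r$ and $\delta\in(0,1]$,
\[
\|u-I_hu\|\lesssim h^r\|u\|_{H^r},\qquad
\|I_hu\|^2\lesssim\delta^{-d}\big(\|u\|^2+(\delta h)^{2r}\|u\|_{H^r}^2\big).
\]
\end{lemma}

\section{Asymptotic theory}\label{sec:asymp}

\subsection{Regularity conditions}
For $r\ge0$, let $\dot H^r$ be the domain of $A^{r/2}$, normed by $\|A^{r/2}\cdot\|$. The next three assumptions are those of \cite{PS}, one for each sampling scheme.

\begin{assumption}\label{ass:rate}
Assumption~\ref{ass:basic} holds, and there are $\gamma,\iota\ge0$ with $A^{\gamma/2}Q\in\cL_2(H)$ and $A^{\iota/2}X_0\in L^4(\Omega,H)$.
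\end{assumption}

\begin{assumption}\label{ass:Ph}
Assumption~\ref{ass:rate} holds and $\dot H^1\hookrightarrow H^1$.
\end{assumption}

\begin{assumption}\label{ass:Ih}
Assumption~\ref{ass:rate} holds and $\dot H^2\hookrightarrow H^2$. For some $\beta\ge0$, $\epsilon_0>0$ and $\eta,\zeta>\max(d/2-1,0)$, the operators
\[
A^{\vartheta/2}Q^{1/2}\quad\text{and}\quad A^{\zeta/2}QA^{\eta/2},\qquad\text{where }\vartheta:=\frac{\beta+d-1+\epsilon_0}{2},
\]
are bounded on $H$.
\end{assumption}

Under Assumption~\ref{ass:Ih}, interpolation gives $\dot H^r\hookrightarrow H^r$ for $r\in[0,2]$. Since $d\le3$, it follows that $\dot H^s\hookrightarrow C(\bar\cD)$ for all $s>d/2$. In this setting we fix $\psi\in(d/2,1+\zeta)$ and $\epsilon\in(0,1+\eta-d/2]$, and put
\begin{equation}\label{eq:exponents}
\begin{gathered}
a:=\max(\psi-\zeta,0),\qquad b:=\max(d/2+\epsilon-\eta,0),\\
\tilde\epsilon:=a+b,\qquad p:=\min(\psi,2).
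\end{gathered}
\end{equation}
Note that $a,b\in[0,1]$ and $p\in(d/2,2]$.

\subsection{Convergence rates}

\begin{theorem}\label{thm:rates}
Write $\widehat Q=RV_T^{\Delta,O}/T$.
\begin{enumerate}[label=(\Alph*)]
\item For $O=I$, under Assumption~\ref{ass:rate},
\begin{align*}
\|\Bias\widehat Q\|_{\cL_2}^2&\lesssim\Delta^{\min(\gamma,2)}+T^{-2}\Delta^{\min(2\iota,2)},\\
\Var\widehat Q&\lesssim T^{-1}\Delta+T^{-2}\Delta^{\min(2\iota,2)}.
\end{align*}
\item For $O=P_h$, under Assumption~\ref{ass:Ph},
\begin{align*}
\|\Bias\widehat Q\|_{\cL_2}^2&\lesssim\Delta^{\min(\gamma,2)}+h^{\min(2\gamma,2)}+T^{-2}\Delta^{\min(2\iota,2)},\\
\Var\widehat Q&\lesssim T^{-1}\Delta+T^{-2}\Delta^{\min(2\iota,2)}.
\end{align*}
\item For $O=I_h$, under Assumption~\ref{ass:Ih} with $\iota>d/2$,
\begin{align*}
\|\Bias\widehat Q\|_{\cL_2}^2&\lesssim\Delta^{\min(\gamma,2)}+\Delta^{-\tilde\epsilon}h^{2p}
+T^{-2}\big(\Delta^{\min(2\iota,2)}+h^{\min(4\iota,8)}\big),\\
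\Var\widehat Q&\lesssim T^{-1}\Delta^{\min(1,\beta)}+T^{-2}h^{\min(4\iota,8)}.
\end{align*}
The last bound is uniform in $T\ge T_0$, for any fixed $T_0>0$.
\end{enumerate}
\end{theorem}

Adding the squared bias and the variance gives the root mean square error.

\begin{corollary}\label{cor:rmse}
In Theorem~\ref{thm:rates}, fix $T$ and let $\iota\ge\gamma/2$. Then $\|\widehat Q-Q\|_{L^2(\Omega,\cL_2(H))}$ is $\cO(\Delta^{\min(\gamma,1)/2})$ in case (A), and also in case (B) if $h=\cO(\Delta^{1/2})$. In case (C) it is $\cO(\Delta^{\min(\gamma,\beta,1)/2})$ if $\psi<\iota$ and $h=\cO(\Delta^{(\min(\gamma,\beta,1)+\tilde\epsilon)/(2p)})$.
\end{corollary}

\subsection{Asymptotic normality}\label{sec:normal}
Define $\Gamma B:=Q(B+B^*)Q$ for $B\in\cL_2(H)$.

\begin{theorem}\label{thm:clt}
Fix $T>0$ and let Assumption~\ref{ass:rate} hold with $2\iota\ge\gamma\ge1$. Suppose that, as $\Delta\to0$, one of the following holds.
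\begin{enumerate}[label=(\Alph*)]
\item $O=I$.
\item $O=P_h$, Assumption~\ref{ass:Ph} holds and $h=o(\Delta^{1/2})$.
\item $O=I_h$, Assumption~\ref{ass:Ih} holds with $\beta\ge1$ and $\iota>d/2$, and the resolutions satisfy $h=\cO(\Delta^{(1+\tilde\epsilon)/(2p)})$ as well as
\begin{equation}\label{eq:extra}
h=o(\Delta^{1/4})\qquad\text{and}\qquad h=\cO(\Delta^{1-\iota}).
\end{equation}
\end{enumerate}
Then
\begin{equation}\label{eq:equiv}
\E\Big\|RV_T^{\Delta,O}-\sum_{i=1}^n(W_{i\Delta}-W_{(i-1)\Delta})^{\otimes2}\Big\|_{\cL_2}^2=o(\Delta),
\end{equation}
and, in $\cL_2(H)$,
\begin{equation}\label{eq:clt}
\Delta^{-1/2}\Big(\frac{RV_T^{\Delta,O}}{T}-Q\Big)\overset{d}{\longrightarrow}N(0,T^{-1}\Gamma).
\end{equation}
\end{theorem}

\begin{remark}[Comparison with the original statement]
Theorem~4.13 of \cite{PS} gives the limit as $N(0,\Gamma)$, which is correct for $T=1$, and does not list \eqref{eq:extra}. Its proof uses $\iota>\psi$ and $h=o(\Delta^{(1+\tilde\epsilon)/(2p)})$, and these two conditions imply \eqref{eq:extra}. In most cases \eqref{eq:extra} is automatic. Its first half follows from the preceding coupling unless $\psi\ge2$ and $\tilde\epsilon=0$. Its second half follows from the first unless $d=1$ and $\iota<3/4$.
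\end{remark}

\begin{remark}[Explicit couplings]
The choices $h=\cO(\Delta^{3/4})$, $\cO(\Delta^{1/2})$, $\cO(\Delta^{3/8})$ for $d=1,2,3$, given in \cite{PS}, satisfy all coupling conditions in case (C) of Corollary~\ref{cor:rmse} and Theorem~\ref{thm:clt}. For \eqref{eq:extra} this is clear. For the others, replace $\beta$ by $\min(\beta,1)$ and take $\zeta=\eta=\vartheta$, $\psi=\min((\beta+d+1)/2,2)$ and $\epsilon\le\epsilon_0/2$. Then $(\beta+\tilde\epsilon)/(2p)\le1/2+(2-d)/(4\psi)$, which is at most $3/4$, $1/2$, $3/8$, respectively.
\end{remark}

Neither half of \eqref{eq:extra} can be weakened, however smooth $Q$ is.

\begin{proposition}\label{prop:sharp}
Let $\cD=(0,1)^d$ and $T=1$, and let $A$ be the identity minus the Neumann Laplacian. Obtain $\cT_h$ from the grid of cubes of side $1/m$ by cutting each cube into $d!$ congruent simplices without new vertices. Consider any sequence of resolutions $(\Delta,h)\to(0,0)$ and any $\iota>d/2$. If \eqref{eq:extra} fails, then \eqref{eq:clt} fails for $O=I_h$, for some deterministic $X_0\in\dot H^\iota$ and some $Q$ of rank one that satisfies Assumption~\ref{ass:Ih} for all $\gamma,\beta,\eta,\zeta$.
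\end{proposition}

\appendix

\section{Pointwise evaluation and Wiener integrals}\label{app:point}
In both appendices, the assumption of Theorem~\ref{thm:rates} that belongs to $O$ is in force. Let $q_{jk}=\langle Qe_k,e_j\rangle$, and for $f\in L^2(0,\infty)$ let $W_k(f)=\int_0^\infty f(t)\dd\langle W_t,e_k\rangle$. These variables are centered and jointly Gaussian, with
\begin{equation}\label{eq:ito}
\E[W_j(f)W_k(g)]=q_{jk}\langle f,g\rangle_2 .
\end{equation}
Put $\alpha=0$ if $O\ne I_h$, and $\alpha=\max(1-\beta,0)/2$ if $O=I_h$.

Under Assumption~\ref{ass:Ih}, for every $s>d/2$,
\begin{equation}\label{eq:hs}
\|I_hA^{-s/2}\|_{\cL_2}+\|A^{-s/2}\|_{\cL_2}\lesssim1 .
\end{equation}
Indeed, $\sum_k\lambda_k^{-s}(I_he_k)(x)^2$ is the squared norm of the functional $u\mapsto(I_hu)(x)$ on $\dot H^s$. It is bounded uniformly in $x$ and $h$, because $|(I_hu)(x)|\le\sup|u|\lesssim\|u\|_{\dot H^s}$. Now integrate over $x$, and argue in the same way for $I$.

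\begin{lemma}\label{lem:series}
There are numbers $\tau_N\to0$, independent of $h$, with the following property. If $f_k\in L^2(0,\infty)$ and $F:=\sup_k\lambda_k^\alpha\|f_k\|_2^2<\infty$, then $\sum_kW_k(f_k)Oe_k$ converges in $L^2(\Omega,H)$ and
\[
\E\Big\|\sum_{k\ge N}W_k(f_k)Oe_k\Big\|^2\le\tau_NF,\qquad N\ge1 .
\]
\end{lemma}

\begin{proof}
It suffices to prove the bound when only finitely many $f_k$ are nonzero. If $O\ne I_h$, then $O$ is a contraction and we take $\tau_N=\sum_{k\ge N}q_{kk}$.

Let $O=I_h$. Since $\vartheta+\alpha\ge(d+\epsilon_0)/2$, we can choose $s\in(d/2,\vartheta+\alpha)$. Taking adjoints in Assumption~\ref{ass:Ih} gives $\|Q^{1/2}u\|\lesssim\|A^{-\vartheta/2}u\|$. Hence, by \eqref{eq:ito}, for $x\in\cD$,
\begin{align*}
\E\Big|\sum_{k\ge N}W_k(f_k)(I_he_k)(x)\Big|^2
&=\int_0^\infty\Big\|Q^{1/2}\sum_{k\ge N}f_k(t)(I_he_k)(x)\,e_k\Big\|^2\dd t\\
&\lesssim F\sum_{k\ge N}\lambda_k^{-\vartheta-\alpha}(I_he_k)(x)^2 .
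\end{align*}
Integrating over $x$ and using \eqref{eq:hs}, we obtain the claim with $\tau_N=C\lambda_N^{s-\vartheta-\alpha}$.
\end{proof}

We have $\langle Y_t,e_k\rangle=W_k(f_k)$ with $f_k=e^{-\lambda_k(t-\cdot)}\ind_{[0,t)}$, and $\|f_k\|_2^2\le1/\lambda_k$. So the series
\begin{equation}\label{eq:OY}
OY_t=\sum_k\langle Y_t,e_k\rangle Oe_k
\end{equation}
converges in $L^2(\Omega,H)$. For $O=I_h$ it defines $I_hY_t$, and with it the nodal values of $Y_t$. This is the same series that defines them in \cite{PS}. The term $S(t)X_0$ is a continuous function because $\iota>d/2$.

\section{Proofs}\label{app:proofs}
For $\lambda\ge0$ and $i=1,\dots,n$, define
\[
f_i^\lambda(t):=e^{-\lambda(i\Delta-t)}\ind_{[0,i\Delta)}(t)-e^{-\lambda((i-1)\Delta-t)}\ind_{[0,(i-1)\Delta)}(t).
\]
Write $E_\Delta=I-S(\Delta)$. By \eqref{eq:OY}, $OX_{i\Delta}-OX_{(i-1)\Delta}=\xi_i+v_i$, where
\[
\xi_i:=\sum_kW_k(f_i^{\lambda_k})Oe_k,\qquad v_i:=-OE_\Delta S((i-1)\Delta)X_0 .
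\]
The noise increments have the same form, $w_i:=W_{i\Delta}-W_{(i-1)\Delta}=\sum_kW_k(f_i^0)e_k$.

\subsection{Two key lemmata}

\begin{lemma}\label{lem:kernel}
For $\lambda>0$, $\theta\in[0,1]$ and $c\in\R^n$,
\begin{equation}\label{eq:k1}
\lambda^\theta\Big\|\sum_ic_if_i^\lambda\Big\|_2^2\le4\Delta^{1-\theta}|c|^2 .
\end{equation}
For $\lambda,\mu\ge0$ and every $i$,
\begin{equation}\label{eq:k2}
\Delta e^{-(\lambda+\mu)\Delta}\le\langle f_i^\lambda,f_i^\mu\rangle_2\le\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=e^{-\lambda\Delta}$ and $g_i=f_i^\lambda\ind_{[(i-1)\Delta,i\Delta)}$. The $g_i$ are orthogonal and have a common squared norm, which is at most $\min(\Delta,1/\lambda)\le\Delta^{1-\theta}\lambda^{-\theta}$. Moreover,
\[
f_i^\lambda=g_i-(1-\rho)\sum_{l=1}^{i-1}\rho^{l-1}g_{i-l}.
\]
For each $l\ge0$ we have $\|\sum_{i>l}c_ig_{i-l}\|_2\le\|g_1\|_2|c|$. Since $1+(1-\rho)\sum_{l\ge1}\rho^{l-1}=2$, the triangle inequality gives \eqref{eq:k1}.

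In \eqref{eq:k2} we may assume $\lambda+\mu>0$. With $\rho'=e^{-\mu\Delta}$,
\[
\langle f_i^\lambda,f_i^\mu\rangle_2=\int_0^\Delta e^{-(\lambda+\mu)t}\dd t+(1-\rho)(1-\rho')\int_0^{(i-1)\Delta}e^{-(\lambda+\mu)t}\dd t .
\]
The first integral gives the lower bound. Extending the second integral to infinity gives the upper bound $((1-\rho)+(1-\rho'))/(\lambda+\mu)\le\Delta$.
\end{proof}

Lemma~\ref{lem:series} with $N=1$ and \eqref{eq:k1} with $\theta=\alpha$ yield, in all three sampling schemes,
\begin{equation}\label{eq:bessel}
\E\Big\|\sum_ic_i\xi_i\Big\|^2\lesssim\Delta^{1-\alpha}|c|^2,\qquad c\in\R^n .
\end{equation}
By the next lemma, this is all we need to know about the dependence between different increments.

\begin{lemma}\label{lem:decouple}
Let $z_1,\dots,z_n,\chi_1,\dots,\chi_n\in L^2(\Omega,H)$, and suppose that $\E\|\sum_ic_iz_i\|^2\le\kappa|c|^2$ for all $c\in\R^n$. Put $G=\sum_iz_i\otimes\chi_i$.
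\begin{enumerate}[label=(\roman*)]
\item If the family $(z_i)$ is independent of the family $(\chi_i)$, then $\E\|G\|_{\cL_2}^2\le\kappa\sum_i\E\|\chi_i\|^2$.
\item If the two families are centered and jointly Gaussian, then $\Var G\le2\kappa\sum_i\E\|\chi_i\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\|G\|_{\cL_2}^2=\sum_k\|\sum_i\langle\chi_i,e_k\rangle z_i\|^2$ and condition on $(\chi_i)$.

For (ii), let $G'$ be obtained from $G$ by replacing $(\chi_i)$ with a copy independent of $(z_i)$. An entry $\langle Ge_k,e_j\rangle=\sum_i\langle z_i,e_j\rangle\langle\chi_i,e_k\rangle$ and the corresponding entry of $G'$ have the laws of $g^\top Dg$ and $g^\top Dg'$, for one matrix $D$ and independent standard Gaussian vectors $g,g'\in\R^{2n}$. With the Frobenius norm $\|\cdot\|_F$,
\[
\Var(g^\top Dg)=2\|\sym D\|_F^2\le2\|D\|_F^2=2\,\E(g^\top Dg')^2 .
\]
Summing over $j$ and $k$ gives $\Var G\le2\,\E\|G'\|_{\cL_2}^2$, and (i) applies to $G'$.
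\end{proof}

\subsection{Proofs of Section~\ref{sec:sampling}}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Since $\sum_K|u|_{H^r(K)}^2\le\|u\|_{H^r}^2$, the first bound follows by squaring and summing the first line of \eqref{eq:local}. For the second, let $x$ be a vertex of the cell $K$ at which $|u|$ is largest among the vertices. Apply the second line of \eqref{eq:local} to the similar simplex $x+\delta(K-x)\subset K$, whose volume is $\delta^d|K|$. This gives
\[
\|I_hu\|_{L^2(K)}^2\le|K|\,u(x)^2\lesssim\delta^{-d}\big(\|u\|_{L^2(K)}^2+(\delta h)^{2r}|u|_{H^r(K)}^2\big),
\]
and we sum over $K$.
\end{proof}

\subsection{Proofs of consistency and of the convergence rates}
Two quantities remain to be estimated:
\[
R:=\max_{i\le n}\big\|\Delta^{-1}\E[\xi_i^{\otimes2}]-Q\big\|_{\cL_2},\qquad V:=\sum_{i=1}^n\|v_i\|^2 .
\]
We bound both in terms of $E_\Delta$. Since $1-e^{-\lambda\Delta}\le\min(1,\lambda\Delta)$, expansion in the eigenbasis gives
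\begin{equation}\label{eq:small}
\|E_\Delta Q\|_{\cL_2}^2=\cO(\Delta^{\min(\gamma,2)}),\qquad
\|E_\Delta^{1/2}X_0\|_{L^4(\Omega,H)}^2=\cO(\Delta^{\min(\iota,1)}).
\end{equation}
By dominated convergence, $\cO$ improves to $o$ in the first bound if $0\le\gamma<2$, and in the second if $0\le\iota<1$.

\begin{lemma}\label{lem:mean}
There are constants $C$, $C_N$ and $\sigma_N\to0$, independent of $\Delta$, $h$ and $T$, such that for every $N\ge1$,
\[
R\le2\|E_\Delta Q\|_{\cL_2}+
\begin{cases}
0,&O=I,\\
Ch^{\min(\gamma,1)},&O=P_h,\\
C_Nh^2+\sigma_N\Delta^{-\tilde\epsilon/2}h^p,&O=I_h .
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $i$. Let $y=Y_{i\Delta}-Y_{(i-1)\Delta}$ and $M=\Delta^{-1}\E[y^{\otimes2}]$. By \eqref{eq:ito}, the entries of $M$ are $q_{jk}m_{jk}$, where $m_{jk}=\Delta^{-1}\langle f_i^{\lambda_j},f_i^{\lambda_k}\rangle_2$. By \eqref{eq:k2}, $m_{jk}\in[0,1]$ and
\[
1-m_{jk}\le(1-e^{-\lambda_j\Delta})+(1-e^{-\lambda_k\Delta}).
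\]
Hence $\|M-Q\|_{\cL_2}\le2\|E_\Delta Q\|_{\cL_2}$, which settles the case $O=I$.

For $O=P_h$ we have $\Delta^{-1}\E[\xi_i^{\otimes2}]=P_hMP_h$ and
\[
\|P_hMP_h-Q\|_{\cL_2}\le\|M-Q\|_{\cL_2}+2\|(I-P_h)Q\|_{\cL_2}.
\]
Applying \eqref{eq:poincare} to the part of $u$ with $\lambda_k\le h^{-2}$, and $\|I-P_h\|_\cL\le1$ to the rest, shows that $\|(I-P_h)u\|\lesssim h^{\min(\gamma,1)}\|u\|_{\dot H^\gamma}$. The claim follows because $A^{\gamma/2}Q\in\cL_2(H)$.

Let $O=I_h$, and recall \eqref{eq:exponents}. For a bounded operator $B$ with entries $B_{jk}=\langle Be_k,e_j\rangle$, let $B^\sharp$ have the entries $\lambda_j^{a/2}\lambda_k^{b/2}m_{jk}B_{jk}$. For finitely supported sequences $x$ and $x'$,
\begin{align*}
\Big|\sum_{j,k}B^\sharp_{jk}x_jx'_k\Big|
&\le\frac{\|B\|_\cL}{\Delta}\int_0^\infty\Big(\sum_j\lambda_j^af_i^{\lambda_j}(t)^2x_j^2\Big)^{\frac12}\Big(\sum_k\lambda_k^bf_i^{\lambda_k}(t)^2(x'_k)^2\Big)^{\frac12}\dd t\\
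&\le4\Delta^{-\tilde\epsilon/2}\|B\|_\cL\,|x|\,|x'|,
\end{align*}
by the Cauchy--Schwarz inequality and \eqref{eq:k1} with $\theta=a$ and $\theta=b$. Put $s=(d+\epsilon)/2$. By Lemma~\ref{lem:interp} and \eqref{eq:hs}, the linear map
\[
L(B):=(I_h-I)A^{-p/2}\,B^\sharp\,\big((I_h+I)A^{-s/2}\big)^*
\]
therefore satisfies
\begin{equation}\label{eq:L}
\|L(B)\|_{\cL_2}\le C\Delta^{-\tilde\epsilon/2}h^p\|B\|_\cL .
\end{equation}

Now take $B=A^{(p-a)/2}QA^{(s-b)/2}$. Since $p-a\le\zeta$ and $s-b<\eta$, Assumption~\ref{ass:Ih} shows that $B$ is compact. Its truncations $B_N$ to the entries with $j,k\le N$ thus converge to $B$ in operator norm. The powers of the eigenvalues cancel in
\[
L(B_N)=\sum_{j,k\le N}q_{jk}m_{jk}\,(I_h-I)e_j\otimes(I_h+I)e_k .
\]
Letting $N\to\infty$ and using \eqref{eq:ito}, we get $L(B)=\Delta^{-1}\E[(\xi_i-y)\otimes(\xi_i+y)]$. By \eqref{eq:sym}, $\Delta^{-1}\E[\xi_i^{\otimes2}]-M=\sym L(B)$. Finally, write $L(B)=L(B_N)+L(B-B_N)$. The first term has norm at most $C_Nh^2$, by Lemma~\ref{lem:interp} with $r=2$. To the second we apply \eqref{eq:L}, and we set $\sigma_N=C\|B-B_N\|_\cL$.
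\end{proof}

\begin{lemma}\label{lem:initial}
The operator $U:=RV_T^{\Delta,O}-\sum_i\xi_i^{\otimes2}$ satisfies
\begin{equation}\label{eq:U}
\|\E U\|_{\cL_2}\le\E V,\qquad\E\|U\|_{\cL_2}^2\lesssim\Delta^{1-\alpha}\E V+\E V^2 .
\end{equation}
If $O\ne I_h$, then $V\le\|E_\Delta^{1/2}X_0\|^2$. If $O=I_h$ and $r=\min(\iota,2)$, then uniformly in $\delta\in(0,1]$,
\begin{equation}\label{eq:V}
V\lesssim\delta^{-d}\big(\|E_\Delta^{1/2}X_0\|^2+(\delta h)^{2r}\|E_\Delta^{1/2}A^{r/2}X_0\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $U=2\sym\sum_i\xi_i\otimes v_i+\sum_iv_i^{\otimes2}$, and the last sum has norm at most $V$. As $X_0$ and $W$ are independent, the first sum is centered, and \eqref{eq:U} follows from Lemma~\ref{lem:decouple}(i) and \eqref{eq:bessel}. Next, $(1-\rho)^2\sum_{l\ge0}\rho^{2l}\le1-\rho$ for $\rho\in(0,1)$, so
\[
\sum_i\|E_\Delta S((i-1)\Delta)u\|^2\le\|E_\Delta^{1/2}u\|^2,\qquad u\in H .
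\]
If $O$ is a contraction, take $u=X_0$. If $O=I_h$, apply the second bound of Lemma~\ref{lem:interp} to each $v_i$, and take $u=X_0$ and $u=A^{r/2}X_0$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:cons} and~\ref{thm:rates}]
Lemma~\ref{lem:decouple}(ii) with $z_i=\chi_i=\xi_i$ and \eqref{eq:bessel} give $\Var\sum_i\xi_i^{\otimes2}\lesssim n\Delta^{2-2\alpha}$. In \eqref{eq:U} we use $\Delta^{1-\alpha}\E V\le\Delta^{2-2\alpha}+\E V^2$. Since $n\ge1$ and $0\le T-n\Delta<\Delta$, we obtain for $\widehat Q=RV_T^{\Delta,O}/T$ that
\begin{equation}\label{eq:master}
\begin{split}
\|\Bias\widehat Q\|_{\cL_2}&\le R+T^{-1}\big(\Delta\|Q\|_{\cL_2}+\E V\big),\\
\Var\widehat Q&\lesssim T^{-1}\Delta^{1-2\alpha}+T^{-2}\E V^2 .
\end{split}
\end{equation}

Assumption~\ref{ass:basic} is Assumption~\ref{ass:rate} with $\gamma=\iota=0$. For $O=I$, Lemmas~\ref{lem:mean} and~\ref{lem:initial} and the $o$-version of \eqref{eq:small} then give $R\to0$ and $\E V^2\to0$. This proves Theorem~\ref{thm:cons}.

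For Theorem~\ref{thm:rates}, use the same lemmas with $N=1$ and $\delta=1$, together with \eqref{eq:small}. For $O=I$ they give $R^2\lesssim\Delta^{\min(\gamma,2)}$ and $\E V^2\lesssim\Delta^{\min(2\iota,2)}$. For $O=P_h$, the term $h^{\min(2\gamma,2)}$ is added to the first bound. For $O=I_h$, since $h^2\le\Delta^{-\tilde\epsilon/2}h^p$, the term $\Delta^{-\tilde\epsilon}h^{2p}$ is added to the first bound, and $h^{\min(4\iota,8)}$ is added to the second. Inserting these into \eqref{eq:master} gives the six estimates. In the last of them we also use that $1-2\alpha=\min(1,\beta)$, and that $T^{-2}\Delta^{\min(2\iota,2)}\le T_0^{-1}T^{-1}\Delta$ because $\iota>1/2$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:normal}}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
In all three cases $\alpha=0$.

\emph{Step 1: the fluctuations.} We claim that
\begin{equation}\label{eq:close}
\max_{i\le n}\E\|\xi_i-w_i\|^2=o(\Delta).
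\end{equation}
By Lemma~\ref{lem:series} and \eqref{eq:k2}, the parts of the series for $\xi_i$ and $w_i$ with $k\ge N$ have second moments at most $\Delta\tau_N$ and $\Delta\sum_{k\ge N}q_{kk}$. It is therefore enough to treat a single fixed $k$. By \eqref{eq:k2}, $\|f_i^\lambda-f_i^0\|_2^2\le2\Delta(1-e^{-\lambda\Delta})\le2\lambda\Delta^2$. Hence
\[
\E\big\|W_k(f_i^{\lambda_k})Oe_k-W_k(f_i^0)e_k\big\|^2\le2q_{kk}\big(\Delta\|Oe_k-e_k\|^2+2\lambda_k\Delta^2\big).
\]
This is $o(\Delta)$, since $Oe_k\to e_k$ by \eqref{eq:poincare} or Lemma~\ref{lem:interp}. So \eqref{eq:close} holds.

By \eqref{eq:bessel} and $\E\|\sum_ic_iw_i\|^2=\Delta|c|^2\tr Q$, Lemma~\ref{lem:decouple}(ii) applies to $z_i=\xi_i+w_i$ and $\chi_i=\xi_i-w_i$ with $\kappa\lesssim\Delta$. With \eqref{eq:sym} and \eqref{eq:close}, it gives
\[
\Var\sum_i\big(\xi_i^{\otimes2}-w_i^{\otimes2}\big)\lesssim\Delta\sum_i\E\|\xi_i-w_i\|^2=o(\Delta).
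\]

\emph{Step 2: the mean.} The mean of $\sum_i(\xi_i^{\otimes2}-w_i^{\otimes2})$ has norm at most $TR$. As $\gamma\ge1$, \eqref{eq:small} and its $o$-version give $\|E_\Delta Q\|_{\cL_2}=o(\Delta^{1/2})$. By Lemma~\ref{lem:mean}, $R=o(\Delta^{1/2})$ in cases (A) and (B). In case (C), $h^2=o(\Delta^{1/2})$ and $\Delta^{-\tilde\epsilon/2}h^p=\cO(\Delta^{1/2})$. Thus $\limsup\Delta^{-1/2}R\lesssim\sigma_N$ for every $N$, and again $R=o(\Delta^{1/2})$.

\emph{Step 3: the initial value.} As $\iota\ge1/2$, \eqref{eq:small} and its $o$-version give $\|E_\Delta^{1/2}X_0\|_{L^4(\Omega,H)}^2=o(\Delta^{1/2})$. By Lemma~\ref{lem:initial}, $\|V\|_{L^2(\Omega)}=o(\Delta^{1/2})$ in cases (A) and (B). The same holds in case (C) if $\iota\ge1$, by \eqref{eq:V} with $\delta=1$ and $h^2=o(\Delta^{1/2})$.

If $\iota<1$ in case (C), then $d=1$ and $r=\iota$. We take $\delta=\Delta^{\iota-1/2}$, so that $\delta h=\cO(\Delta^{1/2})$ by \eqref{eq:extra}. Since $E_\Delta^{1/2}A^{\iota/2}X_0\to0$ in $L^4(\Omega,H)$, \eqref{eq:V} and the $o$-version of \eqref{eq:small} give $\|V\|_{L^2(\Omega)}=\Delta^{1/2-\iota}o(\Delta^\iota)=o(\Delta^{1/2})$.

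In all cases \eqref{eq:U} now yields $\E\|U\|_{\cL_2}^2=o(\Delta)$. With Steps 1 and 2, this proves \eqref{eq:equiv}.

\emph{Step 4: the limit law.} Let $Z_1,Z_2,\dots$ be i.i.d.\ with law $N(0,Q)$. Then
\[
\Delta^{-1/2}\Big(\frac1T\sum_{i=1}^nw_i^{\otimes2}-Q\Big)\overset{d}{=}
\frac{\sqrt{n\Delta}}{T}\,\frac1{\sqrt n}\sum_{i=1}^n\big(Z_i^{\otimes2}-Q\big)+\frac{n\Delta-T}{T\sqrt\Delta}\,Q .
\]
The last term tends to zero and $\sqrt{n\Delta}/T\to T^{-1/2}$. The variable $Z_1^{\otimes2}$ is square integrable with mean $Q$. Its covariance operator is $\Gamma$, because
\[
\Var\langle BZ_1,Z_1\rangle=2\|Q^{1/2}(\sym B)Q^{1/2}\|_{\cL_2}^2=\langle\Gamma B,B\rangle_{\cL_2},\qquad B\in\cL_2(H).
\]
The i.i.d.\ central limit theorem, \eqref{eq:equiv} and Slutsky's lemma give \eqref{eq:clt}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Suppose first that $h$ is not $o(\Delta^{1/4})$. Take $X_0=0$ and $Q=e^{\otimes2}$, with the eigenfunction $e(x)=\sqrt2\cos(\pi x_1)$. The function $I_he$ is the one-dimensional interpolant in $x_1$ with step $1/m=h/\sqrt d$. By Taylor's formula, $c_h:=\langle I_he,e\rangle=1-\pi^2/(12m^2)+o(m^{-2})$. As $X_t$ is a multiple of $e$,
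\[
\frac{\langle RV_1^{\Delta,I_h}e,e\rangle-1}{\sqrt\Delta}
=c_h^2\,\frac{\langle RV_1^{\Delta,I}e,e\rangle-1}{\sqrt\Delta}-\frac{1-c_h^2}{\sqrt\Delta}.
\]
The first term on the right converges in law to $N(0,2)$ by Theorem~\ref{thm:clt}(A). The second is deterministic and does not tend to zero. So \eqref{eq:clt} fails.

Now suppose that $h\Delta^{\iota-1}\to\infty$ along a subsequence, to which we pass. Then $\iota\in(1/2,1)$ and $d=1$. Put $J=\lceil h\Delta^{-1/2}\rceil$, which tends to infinity, and
\[
u(x)=\sum_{l=J+1}^{2J}\cos(2\pi lx/h).
\]
Each summand equals $1$ at all nodes and is an eigenfunction of $A$ with eigenvalue in $[\Delta^{-1},C\Delta^{-1}]$. Hence $\|u\|_{\dot H^\iota}^2\lesssim J\Delta^{-\iota}$ and $\|I_hE_\Delta u\|\ge J/2$. The operators $\Delta^{-1/4}I_hE_\Delta\colon\dot H^\iota\to H$ therefore have squared norms at least a constant times $h\Delta^{\iota-1}$. By the uniform boundedness principle, there is an $X_0\in\dot H^\iota$ for which $\Delta^{-1/2}\|v_1\|^2$ is unbounded. Then $\Delta^{-1/2}\|\sum_iv_i^{\otimes2}\|_{\cL_2}$ is unbounded as well.

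Take $Q=\mathbf 1^{\otimes2}$, where $\mathbf 1$ is the constant eigenfunction. Since $I_h$ preserves constants, $\Delta^{-1/2}(\sum_i\xi_i^{\otimes2}-Q)$ is tight by Theorem~\ref{thm:clt}(A). The term $\Delta^{-1/2}\sum_i\xi_i\otimes v_i$ is bounded in $L^2(\Omega,\cL_2(H))$ by Lemma~\ref{lem:decouple}(i), because $V$ is bounded by \eqref{eq:V} with $\delta=1$. Consequently $\Delta^{-1/2}(RV_1^{\Delta,I_h}-Q)$ is not bounded in probability, and \eqref{eq:clt} fails.
\end{proof}

\end{document}
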